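# Rectifiable arcs in the contours of the generalized Whittle–Matérn field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Whittle–Matérn field on $\mathbb R^n$, with fractional orders $\alpha$ and $\gamma$, has smoothness $\nu=\alpha\gamma-n/2>0$. We determine when its contour at a fixed level contains an arc of finite length. For $n\ge2$, this happens almost surely if $\nu>1$, or if $\nu=1$ and $n\ge3$, and it has probability zero otherwise. In the borderline case $\nu=1$ the contour is purely $(n-1)$-unrectifiable for every $n\ge 2$. The arcs that exist for $n\ge3$ are found by steering a curve, at all scales, towards places where the field is unusually steep.

## 1. Introduction

Spatial data are often summarized by contours, such as the boundary of an ore body or the interface between two phases of a material. When the data are modeled by a random field, it is natural to ask whether one can travel along a contour by a path of finite length.

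Lim and Teo [1] introduced the generalized Whittle–Matérn (GWM) field and found three regimes for its variogram near the origin. It has order $|t|^{2\nu}$ for $\nu<1$, order $|t|^2$ for $\nu>1$, and order $|t|^2\log(1/|t|)$ for $\nu=1$. The last case includes the planar field of Whittle [2]. There the field is not mean square differentiable, although its Hölder exponent and graph dimension are those of a smooth field. We show that one geometric consequence of differentiability, the presence of rectifiable arcs in contours, extends to $\nu=1$ exactly when $n\ge3$. It never extends to $\nu<1$.

The dimension and Hausdorff measure of Gaussian level sets have been studied extensively for indices below one [3, 4, 5]. Such results measure the size of a contour but do not decide which curves it contains. At index one, the treatment of smoothed gradients as a martingale comes from the theory of Zygmund functions [6, 7]. Rectifiable parts of the graph of the Takagi function are discussed in [8]. The closest probabilistic work known to us is that of Ding, Gwynne and Zhuang [9], who find paths of thick points of a log-correlated field in high dimensions. Our curves also seek large values of a log-correlated field, namely the gradient, but they must have finite length and stay on one level. Bending a curve at every scale, with a linear gain and a quadratic cost, is an idea from optimal matching [10, 11]. We know of no earlier treatment of rectifiable arcs in contours at $\nu=1$.

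Section 2 states the results and Section 3 splits the field into layers. Section 4 proves the nonexistence statements and treats the smooth case. The arcs are constructed in Section 5, using two estimates derived in the Appendix.

## 2. Contours of the Generalized Whittle–Matérn Model

Let $n\ge2$, $\alpha\in(0,1]$, $\lambda>0$ and $\nu=\alpha\gamma-n/2>0$. The GWM field $Y$ is the continuous centered stationary Gaussian field with spectral density
$$S(\omega)=(2\pi)^{-n}\big(|\omega|^{2\alpha}+\lambda^2\big)^{-\gamma}.$$
Fix $u\in\mathbb R$ and put $Z=\{Y=u\}$. We write $\mathcal H^d$ for Hausdorff measure. An arc is a homeomorphic image of $[0,1]$, and it is rectifiable if its $\mathcal H^1$ measure is finite.

**Theorem 1.** *For each fixed $u$, the following hold almost surely.*

(a) *If $\nu<1$, then $Z$ meets every rectifiable curve in a set of length zero.*

(b) *If $\nu>1$, then $Z$ contains a $C^1$ arc.*

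(c) *If $\nu=1$, then $Z$ meets every Lipschitz image of $\mathbb R^{n-1}$ in an $\mathcal H^{n-1}$-null set. In particular, for $n=2$ it contains no rectifiable arc.*

(d) *If $\nu=1$ and $n\ge3$, then every open ball on which $Y-u$ takes both signs contains a rectifiable arc lying in $Z$.*

The restriction of $Y$ to a line is ergodic, so balls as in (d) exist almost surely. Part (b) is classical and is included for completeness. Our main result is (d), which has the following more precise form.

**Theorem 2.** *Let $\nu=1$ and $n\ge3$. Fix $u$ and a two-dimensional rectangle $R\subset\mathbb R^n$. Almost surely, if $Y>u$ on one side of $R$ and $Y<u$ on the opposite side, then every neighborhood of $R$ contains a rectifiable arc in $Z$ joining the other two sides.*

A ball as in (d) contains a thin rectangle with this sign pattern, and the rectangle can be taken from a fixed countable dense family. Thus Theorem 2 implies (d).

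## 3. Asymptotic Properties of the Spectral Layers

For $j\ge1$ put
$$\ell_j=2^{-j},\qquad r_j=j^{-0.2}\ell_j,\qquad \Lambda_j=j^{0.001},$$
so that $2\le r_j/r_{j+1}\le3$. Let $\chi$ be smooth, radial and nonincreasing, equal to $1$ for $|\omega|\le1$ and to $0$ for $|\omega|\ge2$. Realize $Y$ as $\sum_{j\ge0}W_j$ with independent stationary Gaussian layers. Here $W_0$ has spectral density $\chi(r_1\omega)S(\omega)$, and $W_j$ has spectral density $(\chi(r_{j+1}\omega)-\chi(r_j\omega))S(\omega)$ for $j\ge1$. Set
$$Y_j=\sum_{i<j}W_i,\qquad \mathcal F_j=\sigma(W_i:i<j),\qquad \tilde W_j(z)=r_j^{-\nu}W_j(r_jz),$$
with $r_0=1$. For $j\ge1$ the spectral density of $\tilde W_j$ is
$$\tilde S_j(\omega)=\frac{\chi(r_{j+1}\omega/r_j)-\chi(\omega)}{(2\pi)^n(|\omega|^{2\alpha}+\lambda^2r_j^{2\alpha})^{\gamma}}.$$
These functions are radial, are supported in $1\le|\omega|\le6$, and converge in $C^\infty$ to a nonzero function.

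Sobolev embedding and Gaussian concentration on unit balls give, for every ball $B$ of radius $L$,
$$\mathbb P\big(\|\tilde W_j\|_{C^3(B)}>a\big)\le C(1+L)^ne^{-ca^2}.\tag{1}$$
The norm is the sum of the suprema of the derivatives of orders $0$ to $3$. By Borel–Cantelli, for each ball $D$ we have almost surely $\|\tilde W_j\|_{C^3(D/r_j)}\le j^{0.6}$ for all large $j$.

For the rest of this section let $\nu=1$, and write $[f]_j=r_j|D^2f|+r_j^2|D^3f|$. Then
$$[Y_{j+1}]_{j+1}\le\tfrac12\big([Y_j]_j+[W_j]_j\big).\tag{2}$$
Almost surely, for all large $j$, we have on $D$
$$|Y_j-u|+|\nabla Y_j|+[Y_j]_j\le j^2,\tag{3}$$
$$\sum_{i\ge j}|W_i|\le4j^{0.6}r_j.\tag{4}$$
At a fixed point $P$, the vector $\nabla W_j(P)$ is isotropic Gaussian, has variance between two positive constants, and is independent of $W_j(P)$. The variable $(Y-Y_j)(P)$ has variance $s_j^2\asymp r_j^2$. We denote its density by $p_j$.

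## 4. Sample Path Properties of the Contours

Let $Z^*$ be the set of $P\in Z$ for which some unit vector $e$ satisfies
$$\operatorname{dist}(P+re,Z)=o(r)\qquad\text{as }r\downarrow0.$$
Suppose $f:\mathbb R^d\to\mathbb R^n$ is Lipschitz. By Rademacher's theorem and the area formula, $\mathcal H^d$-almost every point of $Z\cap f(\mathbb R^d)$ is the image of a density point of $f^{-1}(Z)$ at which $Df$ is injective. Such a point belongs to $Z^*$. For (a) and (c) it therefore suffices to show that $Z^*=\emptyset$ and $\mathcal H^{n-1}(Z^*)=0$, respectively. We work in a fixed ball $D$.

**Case I: $\nu<1$.** Fix a unit vector $e_0$, a point $z$ and integers $q,J\ge1$. For $J<j\le2J$ put $z_j=z+r_je_0$. We claim that if $q$ is a sufficiently large constant, then
$$\mathbb P\big(B(z_j,r_{j+q})\cap Z\ne\emptyset\text{ for all }J<j\le2J\big)\le2\cdot16^{-nJ}.\tag{5}$$

Let $r_{j+q}^\nu O_j$ be the oscillation of $Y$ on $B(z_j,r_{j+q})$. Bound the layers $l\le j+q$ by their gradients and the others by their suprema. By (1), this gives
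$$O_j\le\sum_l\theta^{|l-j-q|}\xi_{l,j},\qquad \mathbb Ee^{\xi_{l,j}}\le C,$$
where $\theta<1$ and $\xi_{l,j}\ge0$ depends only on $W_l$. Hölder's inequality in $j$ and independence in $l$ yield $\mathbb E\exp(\frac{1-\theta}2\sum_jO_j)\le C^J$. Hence $\mathbb P(\sum_jO_j>C_1J)\le16^{-nJ}$, with $C_1$ independent of $q$.

Next we use local nondeterminism, as in [12]. Let $f$ be a scaled bump function with $f(z_j)=1$, supported in $B(z_j,r_j/2)$. It vanishes at the other $z_i$. Fourier inversion and Cauchy–Schwarz give, for any real $a_i$,
$$1\le C\operatorname{Var}\Big(Y(z_j)-\sum_{i\ne j}a_iY(z_i)\Big)\int\frac{|\hat f|^2}{S},\qquad \int\frac{|\hat f|^2}{S}\le Cr_j^{-2\nu}.$$
Thus the vector $(r_j^{-\nu}Y(z_j))_j$ has density at most $C^J$.

If all the balls meet $Z$ and $\sum_jO_j\le C_1J$, this vector lies in a fixed $\ell^1$-ball of radius $2^{-q\nu}C_1J$. That has probability at most $(C'2^{-q\nu})^J$, which proves (5).

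Suppose now that $P\in Z^*\cap D$, with direction $e$. Choose $e_0$ from a fixed finite set so that $|e-e_0|\le3^{-q-1}$. For every large $J$, the event in (5) occurs at some point $z$ of an $(r_{2J+q}/3)$-net of $D$. The net can be chosen with at most $8^{nJ}$ points for large $J$, so this has probability zero. This proves (a).

**Case II: $\nu>1$.** The series $\sum W_j$ converges locally in $C^1$. On a fixed line, $Y$ almost surely takes the value $u$. Bulinskaya's lemma [13] says that a $C^1$ process with bounded one-point densities almost surely has no critical point at a prescribed level. The implicit function theorem then gives (b).

**Case III: $\nu=1$.** Let $\mathcal N_j$ be an $r_j$-net of $D$ with $O(r_j^{-n})$ points. By (3) and (4), for large $j$ every net point $z$ within $r_j$ of $Z\cap D$ satisfies $|Y(z)-u|\le j^3r_j$. Since $W_0(z)$ has a bounded density, any events $E_z$ independent of $W_0$ satisfy
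$$\mathbb E\sum_{z\in\mathcal N_j}r_j^{n-1}\,\mathbf 1\{|Y(z)-u|\le j^3r_j\}\,\mathbf 1_{E_z}\le Cj^3\max_z\mathbb P(E_z).\tag{6}$$

Put $V_j=Y_j-W_0$ and $\Theta_j=r_j|D^2V_j|+r_j^{-1}|Y-Y_j|$. By (1), each moment of $\sup_{B(z,3r_j)}\Theta_j$ is bounded uniformly in $j$. Apply (6) to the event that this supremum exceeds $j^{1/4}$, and sum over $j$. It follows that $\mathcal H^{n-1}$-almost every $P\in Z\cap D$ has $\Theta_j\le j^{1/4}$ on $B(P,2r_j)$ for all large $j$.

Let such a point $P$ belong to $Z^*$. Taylor's formula between $P$ and a point $P+r_j(e+o(1))$ of $Z$ gives
$$|\nabla V_j(P)\cdot e|\le o(|\nabla V_j(P)|)+O(j^{1/4}).$$
Fix a small $\delta>0$, and choose $e_0$ from a fixed finite set with $|e-e_0|\le\delta/2$. There is then a $j_0$ such that, for all $J\ge j_0$, the point $z\in\mathcal N_J$ nearest to $P$ satisfies
$$|\nabla V_j(z)\cdot e_0|\le\delta\big(|\nabla V_j(z)|+\sqrt j\big),\qquad j_0\le j\le J.\tag{7}$$

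To estimate the probability of (7) at a fixed $z$, take $J=2^N$ and put $U_i=2^{-i/2}\nabla V_{2^i}(z)$. Then $U_0=0$ and $U_i=U_{i-1}/\sqrt2+G_i$, where the $G_i$ are independent isotropic Gaussian vectors with variances of order one. Let $U_i^\perp$ be the component orthogonal to $e_0$. Condition (7) implies $|U_i\cdot e_0|\le2\delta(1+|U_i^\perp|)$ whenever $j_0\le2^i\le J$. Conditioning on all the $U_i^\perp$, we bound its probability by
$$C(j_0,\delta)(C\delta)^N\,\mathbb E\prod_{i\le N}(1+|U_i^\perp|)\le C(j_0,\delta)(C\delta)^N\,\mathbb E e^{4\sum_{i\le N}|G_i|}.$$
For small $\delta$ this is $O(J^{-4})$.

By (6) and Fatou's lemma, the points $P$ belonging to a given pair $(j_0,e_0)$ form an $\mathcal H^{n-1}$-null set. There are countably many pairs, so (c) follows.

## 5. Construction of Rectifiable Arcs

We now prove Theorem 2, so $\nu=1$ and $n\ge3$.

The idea is as follows. Adding the $j$-th layer turns a contour through an angle of about $1/|\nabla Y_j|$. At typical points $|\nabla Y_j|$ has order $\sqrt j$, and the squared angles just fail to be summable. When $n\ge3$, a curve can also move sideways within the contour. A well-chosen bend of angle $j^{-0.55}$, which is square summable, increases the gradient by about $j^{-0.45}$ on average. The gradient then grows like $j^{0.55}$, which is enough. Where the steering fails, we wait and try again. To keep the curve connected through the failures, we deform a surface and intersect it with the contour at the end.

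### 5.1. Waiting and active pieces

Let $D$ be a ball containing the unit neighborhood of $R$. A small constant $\varepsilon>0$ is fixed in the Appendix, and $\rho=2\varepsilon^{-2}$. Other constants may depend on $\varepsilon$. The starting time $t_0$ is any sufficiently large integer.

We construct $\mathcal F_j$-measurable continuous maps $X_j:R\to D$ for $j\ge t_0$, equal to the identity on $\partial R$. At each time, $R$ consists of a *discarded set* and finitely many subrectangles with disjoint interiors. On each subrectangle $X_j$ is affine and injective, and the image is a rectangle called a *piece*. The *label* of a piece is the time of its creation. All choices follow fixed measurable rules. If (3) fails at time $j$, the construction is abandoned before any piece with label $j$ is created.

A *waiting piece* with label $t$ has sides at most $32\rho\ell_t$. Initially $X_{t_0}$ is the identity and $R$ is cut into waiting pieces.

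An *active piece* with label $j$ has the form
$$Q=\{(x,y,g(x)):x\in I,\ |y-y_Q|\le8\rho\ell_j\}$$
in the coordinates of an orthonormal triple $e_1,e_2,e_3$. Here $I$ is an interval of length $\ell_j$ with midpoint $x_Q$, and $g$ is affine. Its center $P_Q$ satisfies $Y_j(P_Q)=u$. With $b=\nabla Y_j(P_Q)$, $\mathbf n=b/|b|$ and $B_Q=B(P_Q,32\rho\ell_j)$, we require
$$[Y_j]_j\le\Lambda_j\quad\text{on }B_Q,\tag{8}$$
$$|g'|\le1-j^{-0.01},\qquad |\mathbf n\cdot e_2|\ge\rho^{-1}+j^{-0.01},\qquad |b|\ge\tfrac18\varepsilon\sqrt j.\tag{9}$$
Define
$$v=e_3-\frac{b\cdot e_3}{b\cdot e_2}e_2,\qquad T=e_1+g'e_3-\frac{b\cdot(e_1+g'e_3)}{b\cdot e_2}e_2.$$
These vectors are bounded and orthogonal to $\mathbf n$. They satisfy $|v\wedge T|\ge1$ and $|T\cdot e_2|\le\sqrt2\rho$.

By (8) and (9), on $B_Q$ we have
$$|\nabla Y_j-b|\le j^{0.21},\qquad |\partial_{e_2}Y_j|\ge c\sqrt j.\tag{10}$$
Consequently, for $|a-u|\le r_j$, the set $Q\cap\{Y_j=a\}$ is a graph over $I$ of length at most $C\ell_j$. For $a=u$, its point above $x$ is
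$$P(x)=P_Q+(x-x_Q)T+O(j^{-0.09}r_j).\tag{11}$$

### 5.2. The two operations

**Restarting.** A waiting piece $A$ with label $t$ is left alone until time $k=100t$. Choose $e_1,e_2$ along its sides and $e_3$ orthogonal to both, which is possible because $n\ge3$. Cut $A$ into columns parallel to $e_2$, all of width $\ell_k$ except possibly one narrower column.

Consider each point $P$ on the middle line of a full column such that
$$Y_k(P)=u,\qquad |\partial_{e_2}Y_k(P)|\ge\varepsilon\sqrt k,\qquad |\nabla Y_k(P)|\le\sqrt k/\varepsilon.\tag{12}$$
Take the rectangle centered at $P$ of width $\ell_k$ and height $16\rho\ell_k$. If it lies in $A$ and satisfies (8) with $j=k$, declare it an active piece with $g=0$, and call it a *seed*. Seeds satisfy (9). Seeds in one column are disjoint, because $Y_k$ is strictly monotone in the direction $e_2$ on $B_Q$.

Cut the rest of $A$ into waiting pieces with label $k$, called *leftovers*. At most $C4^{k-t}$ pieces are needed in all. The surface is not moved.

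**Steering.** Let $Q$ be active with label $j$, and write $m=j^{0.2}$. Put
$$\xi=\frac{r_j}{\sqrt m}\int_{-m/2}^{m/2}\partial_v\partial_{\mathbf n}W_j(P_Q+r_j\theta T)\,d\theta,$$
$$\psi(x)=\operatorname{dist}(x,\partial I)/\ell_j,\qquad \sigma(x)=j^{-0.35}r_j\,\xi\,\psi(x).$$
The covariances of the $\tilde W_j$ are uniformly Schwartz. Hence, given $\mathcal F_j$, the variable $\xi$ is centered Gaussian with bounded variance.

Call the step *regular* if $|\xi|\le\Lambda_j$ and $\|\tilde W_j\|_{C^3(B_Q/r_j)}\le\Lambda_j$. If it is not regular, $Q$ becomes a waiting piece with label $j+1$.

If it is regular, move each point of $Q$ by $\sigma(x)\vartheta(y)e_3$. Here $\vartheta$ is continuous with values in $[0,1]$, equals $1$ for $|y-y_Q|\le5\rho\ell_j$, and vanishes at $|y-y_Q|=8\rho\ell_j$. The displacement is at most $r_j$ and vanishes on the edges of $Q$, so $X_{j+1}$ is continuous.

Since $b\cdot v=0$, (10) gives $Y_{j+1}(P(x)+\sigma(x)v)-u=O(\Lambda_jr_j)$. The moved surface therefore meets $\{Y_{j+1}=u\}$ above $x$ at a point
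$$P'(x)=P(x)+\sigma(x)v+O(\Lambda_jj^{-1/2}r_j),\tag{13}$$
whose $y$-coordinate is within $\rho\ell_j$ of $y_Q$.

The function $g+\sigma$ is affine on each half of $I$. Above each half, take the rectangle of height $16\rho\ell_{j+1}$ in the moved surface, centered at the point $P'$ above the midpoint of that half. These two children have label $j+1$, inherit $e_1,e_2,e_3$, and satisfy (8) by (2). A child is active if it satisfies (9) at time $j+1$, and is waiting otherwise.

The rest of the moved piece is discarded. There $|y-y_Q|\ge3\rho\ell_j$, so (9) and (10) give
$$|Y_j-u|\ge c\sqrt j\,\ell_j=cj^{0.7}r_j.\tag{14}$$

Both operations increase labels, and neither increases the sum of $8^{-\text{label}}$ over the pieces. The number of pieces with label $t$ is thus at most $C(t_0)8^t$.

### 5.3. Expected length

Define
$$\Phi_j=p_j(Y_j-u)\,\sqrt j\,\big(1+|\nabla Y_j|^2/j\big)\ \ge\ p_j(Y_j-u)|\nabla Y_j|.$$
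For a waiting piece $A$ with label $t$, let $\Phi(A)$ be the area integral of $\Phi_t$ over $A$. By (3), $\Phi(A)\le t^4\ell_t$. Independence of values and gradients at a point gives
$$\mathbb E[\Phi_K(P)\mid\mathcal F_t]\le C\Phi_t(P),\qquad t\le K\le100t.\tag{15}$$
A seed $Q$ satisfies $\int_Q\Phi_k\ge c\ell_k$, because $Y_k-u$ runs through $[-r_k,r_k]$ on each of its segments parallel to $e_2$. Hence
$$\mathbb E\Big[\sum_{\text{seeds in }A}\ell_k\ \Big|\ \mathcal F_t\Big]\le C\Phi(A).\tag{16}$$

Two further estimates are derived in the Appendix. The first says that restarting usually succeeds:
$$\mathbb E\Big[\sum_{\text{leftovers }A'\text{ of }A}\Phi(A')\ \Big|\ \mathcal F_t\Big]\le\tfrac14\Phi(A)+2^{-90t}.\tag{17}$$
The second says that steering rarely fails. Take a seed with label $k$, choose $x$ uniformly and independently in its interval $I$, and follow the pieces above $x$. Let $\tau$ be the label of the first waiting piece reached, with $\tau=\infty$ if there is none. Then
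$$\mathbb P(\tau=j\mid\mathcal F_k)\le Cj^{-6},\qquad j>k.\tag{18}$$

By (18), the first waiting descendants of a seed have expected total $\Phi$ at most $C\ell_k\sum_{j>k}j^4j^{-6}\le C\ell_k/k$. Combine this with (16) and (17). For large $t_0$, the next generation of waiting pieces descending from $A$ has conditional expected total $\Phi$ at most $\frac12\Phi(A)+2^{-90t}$. Since $\sum_t8^t2^{-90t}<\infty$, summing over generations gives
$$\mathbb E\sum_{\text{all waiting }A}\Phi(A)<\infty.\tag{19}$$

At time $K$, the current pieces are the active ones with label $K$ and the waiting ones with label $t\le K<100t$. Put
$$\mathcal L_K=\sum_{\text{current active }Q}\ell_K+\sum_{\text{current waiting }A}\int_A\Phi_K,$$
with $\mathcal L_K=0$ if the construction has been abandoned. The intervals of the current active pieces obtained from a seed by steering have total length at most $\ell_k$. Therefore (15), (16) and (19) give $\sup_K\mathbb E\mathcal L_K<\infty$. By Fatou's lemma, $\liminf_K\mathcal L_K<\infty$ almost surely.

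### 5.4. Passage to the limit

Assume the sign condition of Theorem 2, and assume that (3) and (4) hold for all $j\ge t_0$. Almost surely the latter is true for every sufficiently large $t_0$.

By (4) and (14), $|Y_K-u|>r_K$ on the image of the discarded set. Also $p_K\ge c/r_K$ on $[-r_K,r_K]$. The coarea formula on waiting pieces, together with the length bound on active pieces, therefore gives a level $a_K$ with
$$|a_K-u|\le r_K,\qquad \mathcal H^1\big(X_K(R)\cap\{Y_K=a_K\}\big)\le C\mathcal L_K.$$

For large $K$, the continuous function $Y_K\circ X_K-a_K$ is positive on one side of $R$ and negative on the opposite side. Its zero set thus contains a continuum joining the other two sides. The image of this continuum under $X_K$ joins the same sides, has length at most $C\mathcal L_K$, and lies within $2r_{t_0}$ of $R$.

We use three classical facts [14, Chapter 3].

- A uniformly bounded sequence of continua has a subsequence converging in the Hausdorff metric to a continuum.
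- $\mathcal H^1$ is lower semicontinuous under this convergence (Gołąb's theorem).
- A continuum of finite length is arcwise connected.

Apply them along a subsequence on which $\mathcal L_K$ is bounded. Since $Y_K\to Y$ uniformly on $D$, the limit continuum lies in $Z$. It contains a rectifiable arc joining the two sides, within $2r_{t_0}$ of $R$. As $t_0$ can be arbitrarily large, Theorem 2 follows. ∎

## 6. Concluding Remarks

The Hölder exponent and differentiability of the GWM field depend only on $\nu$ [1]. The existence of rectifiable arcs in a contour depends on the dimension as well. At a fixed level, Whittle's planar field has none, while the Matérn field of the same smoothness in $\mathbb R^3$ has them wherever it crosses that level.

The level is fixed throughout, so we have not excluded exceptional random levels in the plane. For $\nu=1$, we have not decided whether the arcs can be $C^1$, or whether contours contain rectifiable sets of positive $d$-dimensional measure for $2\le d\le n-2$.

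## Appendix. Derivations of formulas (17) and (18)

**1. Formula (17).** Condition on $\mathcal F_t$, where (3) holds, and let $k=100t$. The points of $A$ within $16\rho\ell_k$ of its edges have area at most $C\ell_t\ell_k$. By (3) and (15), they contribute at most $2^{-90t}$.

Let $P$ be any other point of $A$, and suppose that
$$|\partial_{e_2}Y_k(P)|\ge2\varepsilon\sqrt k,\qquad |\nabla Y_k(P)|\le\sqrt k/(2\varepsilon),\tag{A1}$$
$$|Y_k(P)-u|\le\ell_k,\qquad [Y_k]_k\le\Lambda_k\ \text{ on }B(P,40\rho\ell_k).\tag{A2}$$
The gradient then varies by at most $k^{0.21}$ on this ball. So the middle line of the column of $P$ contains a point satisfying (12) within $\rho\ell_k$ of $P$, and $P$ belongs to the corresponding seed. It remains to estimate the contribution of the event $F$ that (A1) or (A2) fails.

Let $\mathbb P^*$ denote further conditioning on $Y(P)=u$. On $\mathcal F_k$ its density is $p_k(Y_k(P)-u)/p_t(Y_t(P)-u)$. By Gaussian regression, $Y_k-Y_t$ has under $\mathbb P^*$ the law of
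$$V+\big(u-Y_t(P)-V^\infty(P)\big)\,s_t^{-2}\,C_{t,k}(\cdot-P).$$
Here $(V,V^\infty)$ is an unconditioned copy of $(Y_k-Y_t,Y-Y_t)$, and $C_{t,k}$ is the covariance function of $V$.

Summing over layers gives $[C_{t,k}]_k\le Ckr_k$. Since $r_k/r_t^2$ is exponentially small in $t$, the regression term contributes $o(1)$ to $[Y_k]_k$ in probability. So does $Y_t$, by (3). By (1), $[V]_k\le\Lambda_k/2$ on the ball with probability tending to one. Moreover, $Y_k(P)-u$ is normal with mean $(Y_t(P)-u)s_k^2/s_t^2=o(r_k)$ and variance at most $s_k^2$. Hence (A2) fails with $\mathbb P^*$-probability $o(1)$, uniformly as $t\to\infty$.

Put $U=\nabla Y_t(P)/\sqrt t$ and $U'=\nabla Y_k(P)/\sqrt k$. Since $\nabla C_{t,k}(0)=0$, under $\mathbb P^*$ we have $U'=U/10+G$, with $G$ centered isotropic Gaussian of variance of order one. The bounded density of $G\cdot e_2$ and Chebyshev's inequality give
$$\mathbb P^*(F)\le C_0\varepsilon(1+|U|^2)+o(1),$$
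with $C_0$ independent of $\varepsilon$. Using $|U'|^2\le|U|^2/50+2|G|^2$ and Cauchy–Schwarz, we obtain
$$\frac{\mathbb E[\Phi_k(P)\mathbf 1_F\mid\mathcal F_t]}{\Phi_t(P)}=\frac{10\,\mathbb E^*[(1+|U'|^2)\mathbf 1_F]}{1+|U|^2}\le\frac15+C_0'\sqrt\varepsilon+o(1),$$
where $C_0'$ is also independent of $\varepsilon$. Fix $\varepsilon<1/10$ with $C_0'\sqrt\varepsilon\le1/40$, and then take $t_0$ large. Integration over $A$ proves (17).

**2. Formula (18).** We first compute the effect of one step on an active piece with label $i$. Write $P=P(x)$, $P'=P'(x)$ and $\sigma=\sigma(x)$. On a regular step, (8), (13) and Taylor's formula give
$$\nabla Y_{i+1}(P')-\nabla Y_i(P)=\nabla W_i(P)+\sigma\,\partial_v\nabla Y_i(P)+\sigma\,\partial_v\nabla W_i(P)+O(i^{-0.49}).\tag{A3}$$
Indeed, the quadratic remainder is $O(\Lambda_i^3i^{-0.7})$, and the error in (13) contributes $O(\Lambda_i^2i^{-0.5})$.

The three explicit terms on the right are defined whether or not the step is regular. Given $\mathcal F_i$ and $x$, each of their moments is uniformly bounded, and the first two terms are centered. The third has mean
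$$i^{-0.45}\psi(x)\int_{-m/2}^{m/2}\mathbf K\Big(\frac{P-P_Q}{r_i}-\theta T\Big)d\theta,$$
where $m=i^{0.2}$ and
$$\mathbf K(z)=\int(\omega\cdot v)^2(\omega\cdot\mathbf n)\,\omega\,\cos(\omega\cdot z)\,\tilde S_i(\omega)\,d\omega.$$

The kernel $\mathbf K$ is uniformly Schwartz. By (11), replacing $P$ by $P_Q+(x-x_Q)T$ changes the mean by $O(i^{-0.54})$. Extending the integral to $\mathbb R$ then changes it by at most $Ci^{-0.45}\psi/(1+m\psi)=O(i^{-0.65})$.

Reflection in $\mathbf n^\perp$ fixes $v$ and $T$ and preserves $\tilde S_i$. Therefore
$$\int_{\mathbb R}\mathbf K(\theta T)\,d\theta=\kappa\,\mathbf n,\qquad \kappa=\frac{2\pi}{|T|}\int_{T^\perp}(\omega\cdot v)^2(\omega\cdot\mathbf n)^2\,\tilde S_i\,d\mathcal H^{n-1}.$$
The component of $v$ orthogonal to $T$ has length at least $1/|T|$, and $\mathbf n\in T^\perp$. Hence $c\le\kappa\le C$.

Now follow the pieces above $x$. Let $\beta_i$ be the gradient of $Y_i$ at the contour point above $x$, and let a hat denote normalization to unit length. By (10), $\mathbf n=\hat\beta_i+O(i^{-0.29})$. On regular steps, (A3) becomes
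$$\beta_{i+1}=\beta_i+d_i\hat\beta_i+\zeta_i+O(i^{-0.49}),\qquad d_i\asymp i^{-0.45}\psi_i(x).\tag{A4}$$
The $\zeta_i$ are martingale differences for the filtration $\mathcal F_i\vee\sigma(x)$, with uniformly bounded moments of each order. On the same steps the slope $g'$ changes by $\pm i^{-0.55}\xi_i$, where the sign is determined by $x$. Set $\zeta_i=\xi_i=0$ for $i\ge\tau$ and after abandonment.

Fix $j>k$ and put $i_0=\max(k,\lfloor j/2\rfloor)$. Outside an event of probability $O(j^{-6})$, every step taken at times $i_0,\dots,j-1$ before $\tau$ is regular, and for all $i_0\le i\le j$,
$$\Big|\sum_{l=i_0}^{i-1}\zeta_l\Big|\le j^{0.001}\sqrt{i-i_0},\qquad \Big|\sum_{l=i_0}^{i-1}\pm l^{-0.55}\xi_l\Big|\le j^{-0.04},\qquad \sum_{l=i_0}^{i-1}\psi_l(x)\ge\frac{i-i_0}{16}-j^{0.1}.\tag{A5}$$
Regularity follows from (1) and the Gaussian tail of $\xi$. The first two bounds follow from Burkholder's inequality with a high moment and a union bound. For the third, $\psi_l(x)\ge1/4$ when the corresponding two consecutive binary digits of the relative position of $x$ differ. These events are independent with probability $1/2$, so Hoeffding's inequality applies.

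Suppose that all of this holds and that $\tau=j$. We show that the piece with label $j$ above $x$ satisfies (9), which is a contradiction. Put
$$h_i=|\beta_{i_0}|+\sum_{l=i_0}^{i-1}d_l,\qquad w_i=\beta_{i_0}+\sum_{l=i_0}^{i-1}d_l\hat\beta_l.$$
By (9), (10) and (A5),
$$h_i\ge c\big(\sqrt j+(i-i_0)j^{-0.45}\big)\ge c\,j^{0.025}\sqrt{i-i_0}.$$
Hence (A4) and (A5) give $|\beta_i-w_i|\le\delta h_i$, with $\delta=Cj^{-0.024}$.

We claim that $|w_i|\ge h_i/2$. This is true at $i_0$. If it holds at $i$, then $|\hat\beta_i-\hat w_i|\le4\delta$, and so
$$|w_{i+1}|\ge|w_i|+d_i/2,\qquad |\hat w_{i+1}-\hat w_i|\le16\,\delta\,d_i/h_{i+1}.$$
The claim follows by induction. Since $\sum_i d_i/h_{i+1}\le\log(h_j/h_{i_0})\le\log j$, we conclude for large $t_0$ that
$$|\beta_j|\ge h_j/3,\qquad |\hat\beta_j-\hat\beta_{i_0}|\le j^{-0.02}.$$

By (10) and (A5), both $\mathbf n$ and $g'$ change by $O(j^{-0.02})$ between times $i_0$ and $j$. There are two cases.

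- If $i_0=k$, the seed has $g'=0$ and $|\mathbf n\cdot e_2|\ge2/\rho$. Also $h_j\ge0.6\,\varepsilon\sqrt j$, by (10) and (12).
- If $i_0=\lfloor j/2\rfloor>k$, the first two bounds in (9) are relaxed by at least $cj^{-0.01}$ between times $i_0$ and $j$. Also $h_j\ge cj^{0.55}$.

In either case all three conditions in (9) hold at time $j$. This contradiction proves (18). ∎
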